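\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\def\cX{\mathcal{X}} \def\cE{\mathcal{E}} \def\cS{\mathcal{S}}
\def\cN{\mathcal{N}} \def\cO{\mathcal{O}} \def\Ball{\mathbb{B}}
\def\E{\mathbb{E}} \def\PP{\mathbb{P}} \def\R{\mathbb{R}}
\def\eps{\epsilon} \def\lam{\lambda}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Conservative Stochastic Optimization with a Random Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Convex problems with expectation constraints can be solved with zero average constraint violation and optimality gap $\eps$ using $\cO(\eps^{-2})$ stochastic oracle calls, over a horizon fixed in advance. Both guarantees are expectations. This paper asks what happens when the number of calls is also measured in expectation. We give an algorithm for smooth problems over a polytope or a ball that has the same two guarantees and never makes more than $\cO(\eps^{-2})$ calls. On every strongly convex problem, and on every linear program with a unique solution, its expected number of calls is only $\cO(\eps^{-1}\log^3(1/\eps))$. Slater's condition is the only constraint qualification used.

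We also show that the random horizon is necessary. Under Gaussian noise, on every strongly convex problem with more than one Lagrange multiplier, any method that has these guarantees on nearby problems must exceed $n$ calls with probability about $1/(\eps n)$, for all $n$ from $\eps^{-1}$ to about $\eps^{-2}$. Our algorithm matches this whole tail up to logarithmic factors. Such problems therefore cost $\tilde\Theta(\eps^{-1})$ calls in expectation but $\tilde\Theta(\eps^{-2})$ calls with a fixed horizon.
\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{align}\label{prob}
F^\star=\min_{x\in\cX}\ &F(x):=\E[f(x,\theta)]\\
\text{s.t. }\ &H(x):=\E[h(x,\theta)]\le 0,\nonumber
\end{align}
where $\cX\subset\R^m$ is compact and convex, and $F$ and the components $H_1,\dots,H_N$ of $H$ are convex. An oracle call at $x\in\cX$ draws a fresh $\theta$ and returns $\omega(x,\theta):=(\nabla f(x,\theta),h(x,\theta),\nabla h(x,\theta))$. An algorithm makes calls adaptively, stops after an almost surely finite number $\tau$ of them, and returns a point $\hat x\in\cX$. We call $\tau$ the \emph{horizon}. The algorithm is \emph{$\eps$-conservative} on \eqref{prob} if
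\begin{align}\label{cons}
\E[H_i(\hat x)]\le 0\quad(1\le i\le N)\qquad\text{and}\qquad \E[F(\hat x)]-F^\star\le\eps .
\end{align}

\subsection{Background}
Akhtar, Bedi and Rajawat \cite{abr}, building on \cite{mjy}, tighten the constraints inside a stochastic saddle point method. The averaged iterate of their algorithm \textbf{CSOA} satisfies \eqref{cons} after a fixed horizon of $\cO(\eps^{-2})$ calls. This is the order that stochastic gradient descent (SGD) needs without constraints. For a strongly convex objective, however, SGD needs only $\cO(\eps^{-1})$ calls \cite{njls}, and the constraints become the bottleneck. Since \eqref{cons} measures feasibility and optimality on average, it is natural to measure the horizon in the same way. \emph{Is zero average violation cheaper when the horizon is random?} We are not aware of earlier work on this question.

\textbf{Strongly convex problems} with noisy constraint values have so far kept the $\eps^{-2}$ dependence. The ConEx method \cite{bdl} needs $\cO(\eps^{-1})$ calls with deterministic constraints and $\cO(\eps^{-2})$ with stochastic ones. The fast rates of \cite{lz} and \cite{str} rely on a separate constraint evaluation step and on deterministic constraints, respectively. In the online setting, \cite{yll} obtains logarithmic regret with cumulative violation $\cO(\sqrt T\log T)$. The recent work \cite{agd} reduces the objective calls to $\cO(\eps^{-1})$ and proves that $\Omega(\eps^{-2})$ constraint calls are still necessary. That lower bound concerns the positive part of the violation, so it does not apply to \eqref{cons}.

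\textbf{Random horizons} are the basis of multilevel debiasing, which gives unbiased or nearly unbiased estimates of minimizers \cite{bgp,asi}. These works have no expectation constraints. Their estimates also multiply a rare correction by a large weight, which can move the estimate out of $\cX$, and projecting it back reintroduces bias. Exactly unbiased estimation with a range restriction is impossible in general \cite{jt}. Bernoulli factories \cite{ko,np} achieve it from coin flips, but a factory for the vertices of a polytope exists only when the polytope is an affine section of the cube \cite{nps}.

\begin{table}[t]\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Problems & Violation & Expected calls & Maximum calls\\\hline
\textbf{CSOA} \cite{abr} & convex & zero average & $\cO(\eps^{-2})$ & $\cO(\eps^{-2})$\\
\cite{bdl,agd} & strongly convex & positive part $\le\eps$ & $\cO(\eps^{-2})$ & $\cO(\eps^{-2})$\\\hline
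Theorem \ref{thm1} & strongly convex, or LP with unique solution & zero average & $\tilde\cO(\eps^{-1})$ & $\cO(\eps^{-2})$\\
Theorem \ref{thm3} & strongly convex, multiplier not unique & zero average & $\Omega(\eps^{-1})$ & $\tilde\Omega(\eps^{-2})$\\\hline
\end{tabular}
\caption{Oracle calls for optimality gap $\eps$. Tildes hide powers of $\log(1/\eps)$.}\label{tab}
\end{table}

\subsection{Contributions}
A random horizon reduces the cost quadratically, to the order of unconstrained SGD up to logarithms; see Table \ref{tab}. Throughout, $\ell:=\log(1/\eps)$.
\begin{itemize}
\item We give a random-horizon algorithm, \textbf{RH-CSOA}, that is $\eps$-conservative on every smooth, strictly feasible problem over a polytope or a ball, with $\tau=\cO(\eps^{-2})$ always. If the solution is stable under perturbations, then $\E\tau=\cO(\ell^3/\eps)$, and the algorithm need not be told so (Theorem \ref{thm1}). This covers all strongly convex problems, including those with dependent constraint gradients or without strict complementarity.
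\item The constant in that bound is exponential in the dimension. For strongly convex problems with a known stability constant $\kappa$, a version based on quadratic programs replaces the exponential factor by $\kappa^2$ (Theorem \ref{thm2}).
\item The order $1/\eps$ is optimal on every strongly convex problem with a nonzero multiplier. If the multiplier is not unique, every $\eps$-conservative method has $\PP(\tau>n)=\Omega(\ell^{-3}/(\eps n))$ for $n$ up to $\tilde\Omega(\eps^{-2})$ (Theorem \ref{thm3}). \textbf{RH-CSOA} has $\PP(\tau>n)=\cO(\ell^2/(\eps n))$.
\end{itemize}
The residual recursion in \textbf{RH-CSOA} is a vector form of the one used by Keane and O'Brien \cite{ko}. We add a geometric condition on $\cX$ that keeps the output in $\cX$ and makes both its bias and its variance small. The tail bound uses polynomial approximation of $|t|$, a tool from the estimation of nonsmooth functionals \cite{cl}. Only oracle calls are counted, and \eqref{cons} concerns the returned point, not the queried ones.

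\section{Algorithm Development}
An estimate from $1/\eps$ calls is typically at distance $\sqrt\eps$ from the solution $x^\star$. For smooth functions, an error of this size costs only $\cO(\eps)$ if it has mean zero. We therefore look for a random point of $\cX$ whose bias and mean squared error are both $\cO(\eps)$.

\subsection{Random-Horizon Conservative Algorithm (\textbf{RH-CSOA})}
Start with the target $z_0=x^\star$. At stage $k$, choose $y_k\in\cX$ near $z_k$ and toss a fair coin. On heads, return $y_k$. On tails, continue with the target $z_{k+1}=2z_k-y_k$, which compensates for the error in $y_k$. Late stages need an accurate estimate of $x^\star$, but they are rarely reached.

The difficulty is that $z_k$ is only known to lie in a ball, while $z_{k+1}$ must stay essentially inside $\cX$. Write $\Ball(w,r)$ for a closed ball and fix $\Gamma\ge1$. We call $y\in\cX$ an \emph{anchor} for $\Ball(w,r)$ if
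\begin{align}\label{anchor}
\norm{z-y}\le\Gamma r\quad\text{and}\quad\dist(2z-y,\cX)\le\Gamma r^2\qquad\text{for all }z\in\cX\cap\Ball(w,r).
\end{align}
For an interval, an anchor is obtained by moving $w$ to an endpoint whenever it is within $2r$ of one.

For an integer $K\ge1$ and $0\le k\le K$, set
\begin{align}\label{param}
\eta=\frac{2^{-K}}{K},\qquad \bar n=\lceil\eta^{-2}\rceil,\qquad r_k=\frac{2^{(k-K)/2}}{\Gamma K},\qquad R_k=\frac{2^{-k}r_k}{6}.
\end{align}
Algorithm \ref{alg} uses a \emph{localizer}, which maintains a confidence ball $\Ball(v,\rho)$ for $x^\star$ with $v\in\cX$. It starts from any $v$, with $\rho$ equal to a bound $D$ on the diameter of $\cX$. The safe point and the fallback point come from standard stochastic approximation (Fact \ref{sa} below). The parameters $K$ and $\alpha$ are chosen in Lemma \ref{lem3}.

\begin{algorithm}[t]
\caption{\textbf{RH-CSOA}}\label{alg}
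\begin{algorithmic}[1]
\State With probability $\alpha$, compute the safe point $x_{\rm s}$ and \textbf{return} it. Otherwise set $u_0=0$.
\For{$k=0$ \textbf{to} $K$}
\State Continue the localizer until $\rho\le R_k$, and let $v_k$ be its center. If its total number of calls reaches $\bar n$ first, stop it for good, compute a fallback point $x^\circ$ in $\cX\cap\Ball(v_{k-1},R_{k-1})$ (in $\cX$ if $k=0$), and set $v_j=x^\circ$ for all $j\ge k$.
\State Let $y_k$ be an anchor for $\Ball\big(2^k(v_k-u_k),\,r_k\big)$.
\State If $k=K$ or a fair coin shows heads, \textbf{return} $y_k$.
\State Set $u_{k+1}=u_k+2^{-k-1}y_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Localizers}
Let $\omega(x):=(\nabla F(x),H(x),\nabla H(x))$, where $\nabla H$ is the $N\times m$ Jacobian, and let $\cN_\cX(x)$ be the normal cone. The Karush--Kuhn--Tucker (KKT) conditions at $x$ for data $(g,s,A)$ are
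\begin{align}\label{kkt}
-g-A^\top\lam\in\cN_\cX(x),\qquad s\le0,\qquad\lam\ge0,\qquad\ip{\lam,s}=0.
\end{align}
The constants $L$, $C_0$ and $\kappa$ below are defined in Section \ref{sec:conv}.

The \emph{net localizer} keeps a resolution $\delta$, initially $1$. In each round it takes a $\delta\rho$-net of $\cX\cap\Ball(v,\rho)$ with at most $(3/\delta)^m$ points. At each net point $p$ it forms an estimate $\hat\omega(p)$ of $\omega(p)$ to accuracy $\delta\rho$. Let $\cS$ be the set of $x\in\cX\cap\Ball(v,\rho)$ for which there are a net point $p$, data $(g,s,A)$ and a vector $\lam$ satisfying \eqref{kkt} and
\[
\norm{x-p}\le\delta\rho,\qquad\norm{(g,s,A)-\hat\omega(p)}\le(1+L)\delta\rho,\qquad\norm\lam_1\le C_0.
\]
If $\cS$ is nonempty and has diameter at most $\rho/2$, the localizer moves $v$ to a point of $\cS$ and halves $\rho$. Otherwise it halves $\delta$.

The \emph{quadratic localizer} is for a $\mu$-strongly convex $F$. Put $M=L(1+4C_0)$ and $q=\sqrt{1-\mu/M}$. In each round it forms an estimate $(g,s,A)$ of $\omega(v)$ to accuracy $c_1\rho/\kappa$, where $c_1$ is a small constant, and computes
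\begin{align}\label{qp}
v^+=\argmin_{x\in\cX}\Big\{\ip{g,x-v}+\frac M2\norm{x-v}^2\ :\ s+A(x-v)\le0\Big\},
\end{align}
with $v^+=v$ if this program is infeasible. It then replaces $(v,\rho)$ by $(v^+,(1+q)\rho/2)$.

\section{Convergence Analysis}\label{sec:conv}
Norms without a subscript are Euclidean, with matrices treated as vectors. We take all selections to be measurable. This can be arranged by rounding their inputs to a fine lattice.

\begin{assumption}\label{a1}\normalfont(\emph{Bounded second moments}) For all $x\in\cX$, $\E\,\omega(x,\theta)=\omega(x)$ and $\E\norm{\omega(x,\theta)}^2\le B^2$.
\end{assumption}
\begin{assumption}\label{a2}\normalfont(\emph{Smoothness}) The map $x\mapsto\omega(x)$ is $L$-Lipschitz on $\cX$.
\end{assumption}
\begin{assumption}\label{a3}\normalfont(\emph{Strict feasibility}) For some $\sigma>0$, a point $\tilde x\in\cX$ has $H_i(\tilde x)\le-\sigma$ for all $i$.
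\end{assumption}
These follow from the assumptions of \cite{abr}, where smoothness is used for the projection-free method. The constants are known to the algorithm, but $\tilde x$ is not.
\begin{assumption}\label{a4}\normalfont(\emph{Domain}) The set $\cX$ has diameter at most $D$, and every ball has an anchor in the sense of \eqref{anchor}.
\end{assumption}
\begin{lemma}\label{lem1}
Every polytope and every Euclidean ball satisfies Assumption \ref{a4} for some $\Gamma$.
\end{lemma}
The proof is in Appendix \ref{appA}. For $a\in\R^m$ and $b\in\R^N$, let $P(a,b)$ be the problem of minimizing $F(x)+\ip{a,x}$ over $x\in\cX$ subject to $H(x)+b\le0$. Let $\Lambda^\star$ be the set of Lagrange multipliers of \eqref{prob}, and put $V(b):=\max_{\lam\in\Lambda^\star}\ip{\lam,b}$. Evaluating the Lagrangian at $\tilde x$ gives $\norm\lam_1\le C_0:=BD/\sigma$ on $\Lambda^\star$. Likewise, if $\norm a\le B$ and $\norm b\le\sigma/2$, then $P(a,b)$ has multipliers, all with $\norm\lam_1\le4C_0$.

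\begin{definition}\normalfont
For $\kappa\ge1$, problem \eqref{prob} is \emph{$\kappa$-stable} if it has a solution $x^\star$ such that every solution $x'$ of every $P(a,b)$ satisfies $\norm{x'-x^\star}\le\kappa(\norm a+\norm b)$.
\end{definition}

\begin{proposition}\label{prop}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] If $F$ is strongly convex and $\cX$ is a polytope or a ball, then \eqref{prob} is $\kappa$-stable for some $\kappa$. Moreover, as $b\to0$, the optimal value of $P(0,b)$ is at most $F^\star+V(b)+\cO(\norm b^2)$.
\item[(b)] If $F$ and $H$ are affine, $\cX$ is a polytope and the solution is unique, then \eqref{prob} is $\kappa$-stable for some $\kappa$.
\item[(c)] If $F$ is $\mu$-strongly convex, $H$ is affine and $\cX$ is a polytope, then $\kappa$ can be chosen to depend only on $\nabla H$, $\cX$, $L$ and $\mu$.
\end{enumerate}
\end{proposition}
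These are sensitivity results of a classical kind \cite{hoffman,robinson,yen}; Appendix \ref{appB} proves them in the form needed here.

Unless stated otherwise, $C$ denotes a constant that depends only on $B,L,\sigma,D$ and may change from line to line. Define the exact penalty $\Phi:=F+(C_0+1)\max\{0,H_1,\dots,H_N\}$. Since $F+\ip{\lam,H}\ge F^\star$ on $\cX$ for $\lam\in\Lambda^\star$,
\begin{align}\label{pen}
\Phi(x)-F^\star\ge\max\{0,\ F(x)-F^\star,\ H_1(x),\dots,H_N(x)\}\qquad(x\in\cX).
\end{align}
We use two known results.

\begin{fact}[{\cite[Sec.~3]{njls}}]\label{sa}
Let $\Psi$ be $\Phi$ or $\max_iH_i$, and let $\cX'\subseteq\cX$ be nonempty, closed and convex. With $n$ calls, saddle point stochastic approximation returns $x\in\cX'$ such that $\E\Psi(x)\le\min_{\cX'}\Psi+C/\sqrt n$.
\end{fact}
The fallback point is this output for $\Psi=\Phi$ and $n=\bar n$. The safe point is the output for $\Psi=\max_iH_i$, $\cX'=\cX$ and a constant $n$ large enough that $\E H_i(x_{\rm s})\le-\sigma/2$ for all $i$.

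\begin{fact}[\cite{minsker}]\label{mom}
For $e>0$ and $0<\beta\le1/2$, the geometric median of means computed from $\cO((1+B^2/e^2)\log(1/\beta))$ calls at $x$ is within $e$ of $\omega(x)$ with probability at least $1-\beta$. The implied constant is absolute.
\end{fact}
Both localizers use this estimate with $\beta=\eta^3/2$ and $e\le D$, at a cost of at most $Ce^{-2}\log(1/\eta)$ calls.

\subsection{Convergence of \textbf{RH-CSOA} with a general localizer}
The coins only decide when Algorithm \ref{alg} stops. We may therefore define the whole sequence $y_0,\dots,y_K$ and regard the output of the loop as $y_J$. Here $J$ is independent of all oracle answers, and $\PP(J\ge k)=2^{-k}$ for $0\le k\le K$.

Let $\cE$ be the event that every estimate completed by the localizer in this full run has its stated accuracy. There are at most $\bar n\le2\eta^{-2}$ estimates, so $\PP(\cE)\ge1-\eta$. Fix a solution $x^\star$. A localizer is \emph{valid} if, on $\cE$, all its balls contain $x^\star$. It has \emph{cost constant} $Q\ge1$ if, on $\cE$ and for every $R>0$, it makes at most $QR^{-2}\log(1/\eta)$ calls while $\rho>R$.

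If the full run never uses the fallback, define $x^\circ:=x^\star$. The key lemma bounds the bias and the variance of $y_J$ around $x^\circ$.

\begin{lemma}\label{lem2}
Under Assumption \ref{a4} and with a valid localizer, the following holds on $\cE$, where $\E_J$ averages over $J$ only:
\[
\norm{\E_J\,y_J-x^\circ}\le2\eta,\qquad\E_J\norm{y_J-x^\circ}^2\le98\eta.
\]
\end{lemma}
\begin{IEEEproof}
First, $\norm{v_k-x^\circ}\le3R_k$ for every $k$. This is immediate if there is no fallback, or if it occurs at a stage $k_0\le k$. If $k_0>k$, both $x^\star$ and $x^\circ$ lie in $\Ball(v_{k_0-1},R_{k_0-1})$. Since the radii decrease, $\norm{v_k-x^\circ}\le R_k+2R_{k_0-1}\le3R_k$.

Put $z_k=2^k(x^\circ-u_k)$ and $w_k=2^k(v_k-u_k)$. Then $z_0=x^\circ$, $z_{k+1}=2z_k-y_k$ and $\norm{w_k-z_k}\le r_k/2$. We claim that
\begin{align}\label{ind}
\dist(z_k,\cX)\le\Gamma kr_k^2/2\le r_k/2\qquad(0\le k\le K).
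\end{align}
The second inequality holds because $\Gamma kr_k\le\Gamma Kr_K=1$. The first holds for $k=0$. Suppose it holds for $k$, and let $p$ be the projection of $z_k$ onto $\cX$. Then $p\in\cX\cap\Ball(w_k,r_k)$, so \eqref{anchor} gives
\begin{align}\label{zy}
\norm{z_k-y_k}\le r_k/2+\Gamma r_k\le2\Gamma r_k.
\end{align}
If $k<K$, it also gives
\[
\dist(z_{k+1},\cX)\le2\norm{z_k-p}+\dist(2p-y_k,\cX)\le\Gamma(k+1)r_k^2=\Gamma(k+1)r_{k+1}^2/2.
\]
This proves \eqref{ind} and \eqref{zy} for all $k\le K$.

Now $\E_J\,y_J=u_K+2^{-K}y_K=x^\circ+2^{-K}(y_K-z_K)$, and \eqref{zy} yields the first bound. Since $z_{j+1}-z_j=z_j-y_j$,
\[
\norm{y_k-x^\circ}\le\sum_{j=0}^k\norm{z_j-y_j}\le\frac{2\Gamma r_k}{1-2^{-1/2}}\le7\Gamma r_k.
\]
Hence $\E_J\norm{y_J-x^\circ}^2\le\sum_{k=0}^K2^{-k}\,49\Gamma^2r_k^2=49(K+1)\eta/K\le98\eta$.
\end{IEEEproof}

The next lemma converts these bounds into \eqref{cons} and counts the calls.

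\begin{lemma}\label{lem3}
Let Assumptions \ref{a1}--\ref{a4} hold and let $0<\eps<1/2$. There are $K$ and $\alpha$, depending only on $\eps,B,L,\sigma,D$, such that Algorithm \ref{alg} with a valid localizer is $\eps$-conservative and always has $\tau\le C\eps^{-2}$. If the localizer has cost constant $Q$, then
\begin{align}\label{tail}
\PP(\tau>n)\le\frac{CQ\Gamma^2\ell^2}{\eps n}\quad(n\ge1),\qquad\E\tau\le\frac{CQ\Gamma^2\ell^3}{\eps}.
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Optimality gap and violation.} Each $\varphi\in\{F,H_1,\dots,H_N\}$ has an $L$-Lipschitz gradient of norm at most $B$. On $\cE$, expanding around $x^\circ$ and using Lemma \ref{lem2} gives
\[
\E_J\,\varphi(y_J)\le\varphi(x^\circ)+(2B+49L)\eta.
\]
The event $\cE$ is determined by the localizer's calls. On it, the domain of the fallback contains $x^\star$, where $\Phi(x^\star)=F^\star$. The fallback uses fresh calls, so Fact \ref{sa} gives $\E[(\Phi(x^\circ)-F^\star)1_\cE]\le C\eta$. Off $\cE$, we use $F-F^\star\le BD$ and $H_i\le B$. With \eqref{pen}, we obtain a constant $C_1=C_1(B,L,\sigma,D)$ such that
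\[
\E F(y_J)-F^\star\le C_1\eta,\qquad\E H_i(y_J)\le C_1\eta\quad(1\le i\le N).
\]
Set $\alpha=2C_1\eta/\sigma$. Let $K$ be the smallest positive integer for which $\alpha\le1$ and $C_1(1+2C_0)\eta\le\eps$. Then
\[
\E H_i(\hat x)\le C_1\eta-\alpha\sigma/2=0,\qquad\E F(\hat x)-F^\star\le C_1\eta+\alpha BD\le\eps.
\]

\emph{Horizon.} The choice of $K$ gives $\eps/C\le\eta\le C\eps$ and $K\le C\ell$. The localizer and the fallback each make at most $\bar n$ calls, and the safe point takes at most $C$. Thus $\tau\le C\eps^{-2}$.

On $\cE$, the localizer makes at most $QR_k^{-2}\log(1/\eta)$ calls through stage $k$. If the fallback has been used by then, it has at most doubled this number. By \eqref{param}, $R_k^{-2}=36\Gamma^2K2^k/\eta$, so $\tau\le CQ\Gamma^2\ell^22^J/\eps$ on $\cE$. Since $\PP(2^J>t)\le1/t$ for all $t>0$,
\[
\PP(\tau>n)\le\eta+\frac{CQ\Gamma^2\ell^2}{\eps n}.
\]
Only $n\le C\eps^{-2}$ matters, and there $\eta\le C/(\eps n)$. This proves the tail bound. Summing it over that range bounds $\E\tau$.
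\end{IEEEproof}

\subsection{Convergence with the net and quadratic localizers}
\begin{thm}\label{thm1}
Under Assumptions \ref{a1}--\ref{a4} and for $0<\eps<1/2$, \textbf{RH-CSOA} with the net localizer is $\eps$-conservative and always has $\tau\le C\eps^{-2}$. If the problem is $\kappa$-stable, then \eqref{tail} holds with $Q=(C\kappa)^{m+2}$. The algorithm does not use $\kappa$. In particular, $\E\tau=\cO(\ell^3/\eps)$ for every problem in Proposition \ref{prop}.
\end{thm}
\begin{IEEEproof}
By Lemma \ref{lem3}, it suffices to prove validity and to bound the cost constant. We work on $\cE$.

Suppose $x^\star\in\Ball(v,\rho)$ at the start of a round. Take the net point nearest to $x^\star$, the data $\omega(x^\star)$ and any $\lam\in\Lambda^\star$. These show that $x^\star\in\cS$. If $\rho$ is halved, the new center is therefore within $\rho/2$ of $x^\star$. This proves validity.

Now let the problem be $\kappa$-stable, and let $x\in\cS$ have data $(g,s,A)$ and multiplier $\lam$. Then $\norm{(g,s,A)-\omega(x)}\le2(1+L)\delta\rho$. Set
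\[
a=g-\nabla F(x)+(A-\nabla H(x))^\top\lam,\qquad b=s-H(x).
\]
Conditions \eqref{kkt} are exactly the KKT conditions of the convex problem $P(a,b)$ at $x$. So $x$ solves $P(a,b)$, and $\norm{x-x^\star}\le2\kappa(2+C_0)(1+L)\delta\rho$. The round therefore halves $\rho$ whenever
\[
\delta\le\delta_\star:=\frac1{8\kappa(2+C_0)(1+L)}.
\]
Hence $\delta\ge\delta_\star/2$ throughout, and a round costs at most $C(6/\delta_\star)^m(\delta\rho)^{-2}\log(1/\eta)$ calls. The product $\delta\rho$ halves in every round and exceeds $\delta_\star R/2$ while $\rho>R$. Summing the geometric series gives $Q=(C\kappa)^{m+2}$.
\end{IEEEproof}

The net localizer is not computationally efficient. Its purpose is to certify a confidence ball on every problem in the class. With more prior knowledge, one quadratic program per round is enough.

\begin{thm}\label{thm2}
Let Assumptions \ref{a1}--\ref{a4} hold. Let $F$ be $\mu$-strongly convex and the problem $\kappa$-stable, with $\mu$ and $\kappa$ known. There are $c_1$ and $C_2$, depending only on $B,L,\sigma,D,\mu$, such that \textbf{RH-CSOA} with the quadratic localizer has all the guarantees of Lemma \ref{lem3}, with $Q=C_2\kappa^2$.
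\end{thm}
The proof is in Appendix \ref{appC}. Here $m$ and $N$ enter only through the problem constants, $\kappa$ and $\Gamma$.

\subsection{Lower bounds}
Fix a problem as in Proposition \ref{prop}(a). For $b\in\R^N$, give $P(0,b)$ the oracle
\begin{align}\label{gauss}
\big(\nabla F(x),\ H(x)+b+\theta,\ \nabla H(x)\big),\qquad\theta\text{ standard Gaussian in }\R^N.
\end{align}
For small $b$, these problems satisfy Assumptions \ref{a1}--\ref{a4} with common constants. Write $\PP_b$ and $\E_b$ for the resulting probability and expectation. The algorithm may know $F$ and $H$, so that only $b$ is hidden. All three bounds below hold at the given problem, $b=0$.

\begin{thm}\label{thm3}
There is $c>0$, depending only on $F$, $H$ and $\cX$, such that the following holds for all sufficiently small $\eps$. Consider any algorithm that is $\eps$-conservative on $P(0,b)$ for all $\norm b\le\sqrt\eps$.
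\begin{enumerate}
\item[(a)] If $\Lambda^\star\ne\{0\}$, then $\E_0\tau\ge c/\eps$.
\item[(b)] If $\Lambda^\star$ has more than one point, then
\[
\PP_0(\tau>n)\ge\frac{c}{\eps n\ell^3}\qquad\text{for all integers }n\text{ with }\frac1\eps\le n\le\frac{c}{\eps^2\ell^3}.
\]
\item[(c)] If $\Lambda^\star\ne\{0\}$ and zero average violation is replaced by the requirement $\E_b\max_i[H_i(\hat x)+b_i]_+\le\eps$, then $\E_0\tau\ge c/\eps^2$.
\end{enumerate}
\end{thm}
The proof is in Appendix \ref{appD}. Part (b) and \eqref{tail} determine the best possible tail of the horizon up to logarithmic factors. In particular, a bounded horizon must reach $\Omega(\eps^{-2}\ell^{-3})$. Part (c) is a sequential form of the known barrier \cite{agd}. We include it because, together with (b), it shows that the gain needs both a random horizon and the average violation criterion of \cite{abr}.

\section{Examples}
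The following examples are analytical; we report no experiments.

\subsection{Meeting an Unknown Demand}
Minimize $(x+1)^2/2$ over $[0,1]$ subject to $\E[\theta]-x\le0$, where $\theta$ is Gaussian with unit variance and unknown mean $b\in[-1/2,1/2]$. The solution is $[b]_+$, and every problem in this family is $1$-stable. At $b=0$ we have $\Lambda^\star=[0,1]$. By Theorems \ref{thm1} and \ref{thm3}, the minimax cost over the family is $\tilde\Theta(\eps^{-1})$ in expectation and $\tilde\Theta(\eps^{-2})$ with a fixed horizon. The separation thus occurs with one variable and one constraint.

When $b$ is positive but much smaller than $\sqrt\eps$, the first anchors are all $0$ and the target doubles, $z_k=2^kb$. Most runs stop early and supply nothing. A few runs continue long enough to detect the demand, and they oversupply so as to meet it on average.

\subsection{Fairness-constrained Classification}
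The classification problem in \cite{abr} minimizes a logistic loss under two-sided linear covariance constraints with a positive tolerance. Suppose the features are bounded with a nonsingular second moment matrix, and restrict the weights to a box or ball centered at the origin. The loss is then strongly convex on the domain, and the origin is strictly feasible. Theorem \ref{thm1} gives $\E\tau=\cO(\ell^3/\eps)$. This remains true with several sensitive attributes whose constraints are linearly dependent.

\section{Conclusion}
Measuring the horizon in expectation reduces the cost of zero average violation from $\eps^{-2}$ to $\eps^{-1}$, up to logarithms, on every stable problem over a polytope or a ball. On strongly convex problems with more than one multiplier, this gain requires a horizon whose tail decays like $1/(\eps n)$. Three questions remain open: the exact logarithmic factors, an efficient localizer that adapts to unknown $\kappa$, and domains that are not treated here, such as the nuclear-norm ball used in \cite{abr}.

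\appendices
\section{Proof of Lemma \ref{lem1}}\label{appA}
We use Hoffman's bound \cite{hoffman}: the distance from a point to a nonempty polyhedron is at most a constant times its violation of the defining linear system, and the constant depends only on the matrix of that system.

If $\cX\cap\Ball(w,r)$ is empty, any $y\in\cX$ is an anchor. Otherwise fix $z_0$ in this set. Every other point $z$ in it has $\norm{z-z_0}\le2r$.

\emph{Polytope.} Write $z_0=\sum_j\pi_j\xi_j$ as a convex combination of the vertices $\xi_j$, with at most $m+1$ nonzero weights. By Hoffman's bound, there is $\gamma=\gamma(\cX)>0$ such that each $z$ has convex weights $\pi^z$ with $\norm{\pi^z-\pi}_\infty\le t:=2\gamma r$.

Suppose that $4t(m+1)\le1/3$. Delete the weights $\pi_j<4t$, normalize the rest to obtain $\pi'$, and put $y=\sum_j\pi'_j\xi_j$. The deleted mass is at most $4t(m+1)$, so $\norm{z-y}\le2r+4t(m+1)D$. Each remaining weight satisfies
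\[
\pi'_j\le\tfrac32\pi_j\le2(\pi_j-t)\le2\pi^z_j.
\]
Thus $2\pi^z-\pi'$ is a vector of convex weights, and $2z-y\in\cX$.

If instead $4t(m+1)>1/3$, then $r>\bar r:=1/(24\gamma(m+1))$. Take $y=z_0$. Then $\dist(2z-y,\cX)\le\norm{z-y}\le2r\le2r^2/\bar r$.

\emph{Ball.} Let $\cX=\Ball(0,\varrho)$. If $\norm{z_0}\le\varrho-4r$, take $y=z_0$, so that $2z-y\in\cX$. Otherwise let $y$ be a boundary point nearest to $z_0$. Then $\norm{z-y}\le6r$ and
\[
\norm{2z-y}^2=2\norm z^2-\norm y^2+2\norm{z-y}^2\le\varrho^2+72r^2.
\]
Hence $\dist(2z-y,\cX)\le36r^2/\varrho$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop}}\label{appB}
Constants in this appendix may depend on the problem. Let $x'$ solve $P(a,b)$, and put $t=\norm a+\norm b$ and $d=\norm{x'-x^\star}$. Since $d\le D$, it suffices in (a) and (b) to treat small $t$.

(a) Let $\mu$ be the modulus of strong convexity, let $\lam'$ be a multiplier of $P(a,b)$, and let $\lam\in\Lambda^\star$. On $\cX$, the point $x^\star$ minimizes $F+\ip{\lam,H}$ and $x'$ minimizes $F+\ip{a,\cdot}+\ip{\lam',H}$. Add the two quadratic growth inequalities, then use feasibility and complementary slackness:
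\[
\mu d^2\le\ip{\lam-\lam',H(x')-H(x^\star)}+\ip{a,x^\star-x'}\le\ip{\lam'-\lam,b}+\norm ad.
\]
Therefore
\begin{align}\label{sens}
\mu d^2\le t\big(\dist(\lam',\Lambda^\star)+d\big).
\end{align}
The multipliers are bounded, so $d=\cO(\sqrt t)$. For small $t$, it follows that $\lam'_i=0$ whenever $H_i(x^\star)<0$.

The bounded vector $\nu=-\nabla F(x')-a-\nabla H(x')^\top\lam'$ lies in $\cN_\cX(x')$. We have $\dist(\nu,\cN_\cX(x^\star))=\cO(d)$. For a polytope this holds because $\cN_\cX(x')\subseteq\cN_\cX(x^\star)$ when $d$ is small. For a ball and small $d$, either $\nu=0$, or both points are on the boundary and their unit normals differ by $\cO(d)$.

In both cases $\cN_\cX(x^\star)$ is a polyhedral cone, and
\[
\Lambda^\star=\{\lam\ge0:\ \lam_i=0\text{ if }H_i(x^\star)<0,\ \ -\nabla F(x^\star)-\nabla H(x^\star)^\top\lam\in\cN_\cX(x^\star)\}.
\]
The vector $\lam'$ violates this linear system by $\cO(t+d)$. Hoffman's bound gives $\dist(\lam',\Lambda^\star)=\cO(t+d)$. By \eqref{sens}, $d=\cO(t)$, and hence $\dist(\lam',\Lambda^\star)=\cO(t)$.

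Finally, for $a=0$, strong duality bounds the optimal value of $P(0,b)$ by
\[
F(x^\star)+\ip{\lam',H(x^\star)+b}\le F^\star+\ip{\lam',b}\le F^\star+V(b)+\cO(\norm b^2).
\]

(b) The point $x^\star+(\norm b/\sigma)(\tilde x-x^\star)$ is feasible for $P(a,b)$. Comparing $x'$ with it gives $F(x')\le F^\star+\cO(t)$. Also $H_i(x')\le t$ for all $i$. Apply Hoffman's bound to $\{x\in\cX:H(x)\le0,\ F(x)\le F^\star\}=\{x^\star\}$.

(c) Let $\Pi_b$ be the projection onto $\{x\in\cX:H(x)+b\le0\}$. Projection onto a polyhedron is Lipschitz in its right-hand side \cite{yen}. That is, $\norm{\Pi_bx-\Pi_0x}\le\gamma\norm b$ for all $x$ whenever the set is nonempty, with $\gamma$ depending only on $\nabla H$ and $\cX$. With $\zeta=\mu/L^2$, optimality gives
\[
x'=\Pi_b\big(x'-\zeta\nabla F(x')-\zeta a\big),\qquad x^\star=\Pi_0\big(x^\star-\zeta\nabla F(x^\star)\big).
\]
Hence $d\le\sqrt{1-\mu^2/L^2}\,d+\zeta\norm a+\gamma\norm b$, which proves the claim. \hfill$\blacksquare$

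\section{Proof of Theorem \ref{thm2}}\label{appC}
Here $C$ may also depend on $\mu$. The idea is that a noisy step for \eqref{prob} is an exact step for a nearby problem $P(a,b)$.

\emph{Exact step.} This is the usual gradient mapping argument \cite[Sec.~2.3]{nesterov}. Let $\norm a\le B$ and $\norm b\le\sigma/2$. Let $P(a,b)$ have solution $x'$ and multiplier $\lam'$, and write $F_a=F+\ip{a,\cdot}$. Let $v^+$ minimize
\[
\psi(x)=F_a(v)+\ip{\nabla F_a(v),x-v}+\frac M2\norm{x-v}^2
\]
over $x\in\cX$ subject to $l(x):=H(v)+b+\nabla H(v)(x-v)\le0$. By convexity $l(x')\le0$, so
\[
\psi(v^+)+\frac M2\norm{v^+-x'}^2\le\psi(x')\le F_a(x')+\frac{M-\mu}2\norm{v-x'}^2.
\]
Since $\norm{\lam'}_1\le4C_0$, the Lagrangian at $\lam'$ is $M$-smooth. Hence
\[
\psi(v^+)\ge\psi(v^+)+\ip{\lam',l(v^+)}\ge F_a(v^+)+\ip{\lam',H(v^+)+b}\ge F_a(x').
\]
Together these give $\norm{v^+-x'}\le q\norm{v-x'}$.

\emph{Noisy step.} Suppose $\norm{v-x^\star}\le\rho$ and $\norm{(g,s,A)-\omega(v)}\le e:=c_1\rho/\kappa$. Note that $e\le c_1D$. For small $c_1$, every entry of $s+A(\tilde x-v)$ is at most $-\sigma+(1+D)e\le-\sigma/2$. So \eqref{qp} is feasible and has a multiplier $\hat\lam$ with $\norm{\hat\lam}_1\le C$. Define
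\[
a=g-\nabla F(v)+(A-\nabla H(v))^\top\hat\lam,\qquad b=s-H(v)+(A-\nabla H(v))(v^+-v).
\]
Then $\norm a+\norm b\le Ce$, which is at most $\min\{B,\sigma/2\}$ for small $c_1$. The pair $(v^+,\hat\lam)$ satisfies the KKT conditions of the exact step for $P(a,b)$. Stability gives $\norm{x'-x^\star}\le C\kappa e$. Therefore, for small enough $c_1\le1$,
\[
\norm{v^+-x^\star}\le q\norm{v-x^\star}+2C\kappa e\le(q+2Cc_1)\rho\le\frac{1+q}2\rho.
\]
The localizer is thus valid. A round costs at most $C\kappa^2\rho^{-2}\log(1/\eta)$ calls, and $\rho$ decreases geometrically. The cost constant is therefore $C_2\kappa^2$, and Lemma \ref{lem3} applies. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}\label{appD}
Constants in this appendix depend on $F$, $H$ and $\cX$. Under \eqref{gauss}, the $j$th call is equivalent to observing $Y_j=b+\theta_j$, wherever it is made. The horizon $\tau$ is a stopping time for these observations and the algorithm's independent randomness. In (a) and (c) we may assume $\E_0\tau<\infty$. By Wald's identity, the relative entropy between the stopped transcripts is then
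\begin{align}\label{kl}
{\rm KL}(\PP_0\,\|\,\PP_b)=\norm b^2\,\E_0\tau/2.
\end{align}

We first show that an $\eps$-conservative algorithm estimates $V(b)$ with small bias and small variance. Put $U=F(\hat x)-F^\star$, so that $|U|\le B\norm{\hat x-x^\star}\le BD$. For every $\lam\in\Lambda^\star$,
\begin{align}\label{grow}
U+\ip{\lam,H(\hat x)}\ge\frac\mu2\norm{\hat x-x^\star}^2.
\end{align}
Take $\lam$ attaining $V(b)$ and use $\E_bH(\hat x)\le-b$. This gives $\E_bU-V(b)\ge\frac\mu2\E_b\norm{\hat x-x^\star}^2$. By Proposition \ref{prop}(a), also $\E_bU\le\eps+V(b)+C\norm b^2$. Hence
\begin{align}\label{mv}
0\le\E_bU-V(b)\le C\eps,\qquad\E_bU^2\le C\eps\qquad(\norm b\le\sqrt\eps).
\end{align}

\emph{Part (a).} Take $0\ne\lam\in\Lambda^\star$ and $b=\sqrt\eps\,\lam/\norm\lam$. By \eqref{mv}, $\E_bU-\E_0U\ge\norm\lam\sqrt\eps/2$ for small $\eps$. Let $p_0,p_b$ be the densities of the transcripts. By the Cauchy--Schwarz inequality,
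\[
(\E_bU-\E_0U)^2\le2(\E_bU^2+\E_0U^2)\int(\sqrt{p_b}-\sqrt{p_0})^2\le C\eps\,{\rm KL}(\PP_0\,\|\,\PP_b).
\]
The relative entropy is thus bounded below by a positive constant, and \eqref{kl} proves (a).

\emph{Part (b).} Since $\Lambda^\star$ is not a single point, some unit vector $u$ has $w:=(V(u)+V(-u))/2>0$. Then $V(tu)=w|t|+w't$ for all real $t$, with $w'$ a constant. Write $\PP_t,\E_t$ for $b=tu$. Set
\[
r=(n\ell)^{-1/2}\le\sqrt\eps,\qquad d=\lceil2\ell\rceil,\qquad G=n^{-1/2}\sum_{j=1}^n\ip{u,Y_j}.
\]
The likelihood ratio of $\PP_t$ to $\PP_0$ on the first $n$ observations is
\[
Z_t=\exp\big(t\sqrt n\,G-nt^2/2\big)=\sum_{j\ge0}\frac{(t\sqrt n)^j}{j!}\,{\rm He}_j(G).
\]
Under $\PP_0$, the Hermite polynomials ${\rm He}_j(G)$ are orthogonal with squared norms $j!$.

The variable $U1_{\{\tau\le n\}}$ depends only on these observations and the internal randomness. Truncating the series at degree $d$ therefore gives a polynomial $p$ such that, for $|t|\le r$ and $\ell\ge3$,
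\[
\big|\E_t[U1_{\{\tau\le n\}}]-p(t)\big|\le BD\Big(\sum_{j>d}\frac{\ell^{-j}}{j!}\Big)^{1/2}\le BD\exp(-d/2)\le BD\eps.
\]
So the short runs contribute almost exactly a polynomial to the mean of $U$, and the long runs must supply the kink of $V$.

By Bernstein's theorem \cite{bernstein}, every polynomial of degree at most $d$ differs from $|t|$ by at least $c_0r/d$ somewhere on $[-r,r]$, where $c_0>0$ is absolute. With \eqref{mv}, we find $|t|\le r$ such that
\[
\big|\E_t[U1_{\{\tau>n\}}]\big|\ge\frac{c_0wr}d-C\eps\ge\frac{c_0wr}{2d}.
\]
The last step holds for small enough $c$, since $n\le c\,\eps^{-2}\ell^{-3}$ means $r/\ell\ge\eps/\sqrt c$. The Cauchy--Schwarz inequality and \eqref{mv} now give
\[
\PP_t(\tau>n)\ge\frac{(c_0wr/2d)^2}{C\eps}\ge\frac{c'}{\eps n\ell^3},
\]
where $c'>0$ does not depend on $c$.

It remains to move this bound to $t=0$. Under $\PP_t$, $G$ is Gaussian with unit variance and mean at most $\ell^{-1/2}$ in absolute value. Hence $\PP_t(|G|>3\sqrt\ell)\le2\exp(-2\ell)=2\eps^2$. When $|G|\le3\sqrt\ell$, we have $Z_t\le\exp(3)$. The event $\{\tau>n\}$ is determined by the first $n$ observations and the internal randomness, so
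\[
\PP_0(\tau>n)\ge\exp(-3)\Big(\frac{c'}{\eps n\ell^3}-2\eps^2\Big).
\]
The first term in parentheses is at least $c'\eps/c$, which exceeds $4\eps^2$ for small $\eps$. Taking $c\le c'\exp(-3)/2$ proves (b).

\emph{Part (c).} Let $W=\max_i[H_i(\hat x)+b_i]_+$ and $0\ne\lam\in\Lambda^\star$. By \eqref{grow}, $U\ge\ip{\lam,b}-C_0W$. At $b=0$, this and $\E_0U\le\eps$ give $\E_0[U]_+\le(1+C_0)\eps$. Choose $b$ parallel to $\lam$ with $\ip{\lam,b}=8(1+C_0)\eps$. By Markov's inequality, the event $\{U\ge4(1+C_0)\eps\}$ has probability at most $1/4$ under $\PP_0$ and at least $3/4$ under $\PP_b$. Pinsker's inequality and \eqref{kl} give $\E_0\tau\ge\norm b^{-2}\ge c/\eps^2$. \hfill$\blacksquare$

\end{document}
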